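\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Fr}{\mathrm{Fringe}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\Uns}{\mathrm{Uns}}
\newcommand{\lca}{\mathrm{lca}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Per-Point $\ell_p$ Guarantees for Hierarchical Clustering\\ and Tree Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hierarchical clustering when each data point is judged by its own error, the $\ell_p$-norm of the errors on the pairs that contain it. We give a deterministic rounding of the standard linear program that loses a factor $O(p)$ \emph{at every point simultaneously}, and we show that this dependence on $p$ is optimal for that program. For each fixed $p$, including least squares, this gives a constant-factor approximation for Hierarchical Correlation Clustering and for ultrametric fitting under every monotone norm of the per-point errors. Through a new reduction, the same holds for general tree metrics under every monotone symmetric norm.
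\end{abstract}

\section{Introduction}

A clustering with small total error can still misrepresent some of its points badly. \emph{Local} objectives address this by recording the error of each point separately. A single partition can also miss structure at other scales, which is the reason for building a \emph{hierarchy}. Chatziafratis, Gupta and Lee~\cite{CGL} studied these two ideas side by side, and proved hardness results for a local objective on flat partitions and for a global objective on hierarchies built from dissimilarities. We ask whether the two can be had together: can one compute a tree that is faithful to the dissimilarities of every individual point? We answer this for \textit{Hierarchical Correlation Clustering} and for \textit{Tree Fitting}.

\subsection{Hierarchical Correlation Clustering with Local Objectives}

The input to Correlation Clustering (CC)~\cite{BBC} labels each pair of points ``$+$'' or ``$-$''. A partition \emph{disagrees} with a positive pair that it separates and with a negative pair that it keeps together. Puleo and Milenkovic~\cite{PM} proposed to minimize a norm of the vector that counts the disagreements at each point. Their ratio of $48$ was reduced to $7$ in~\cite{CGS} and to $5$ in~\cite{KMZ}. These algorithms compare each point with its own cost in a linear program (LP), and so they work for any monotone norm. For the maximum norm, ratios $4$~\cite{HIA} and $3$~\cite{CRS} followed, and a ratio below $\frac43$ is $\mathbf{NP}$-hard~\cite{CGL}.

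Hierarchical CC~\cite{AC,CDKPT} has a set $V$ of $n$ points and levels $1,\dots,L$. Level $t$ has a weight $\delta_t>0$ and its own labelling of all pairs. The output is a \emph{hierarchy}, that is, partitions $P_1,\dots,P_L$ each of which refines the next. Let $\err(u,v)$ be the total weight of the levels that disagree with the pair $\{u,v\}$, and let $\err(v,v)=0$. For the sum of these errors, Ailon and Charikar~\cite{AC} obtained ratio $O(\log n\log\log n)$. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup~\cite{CDKPT} gave the first constant, and An, Kao, Lee and Lee~\cite{AKLL} lowered it to $25.79$. These are bounds on the total only.

We consider the local objective
\begin{equation}\label{eq:obj}
\Psi\Big(\big(\|\err(v,\cdot)\|_p\big)_{v\in V}\Big),\qquad\text{where }\ \|\err(v,\cdot)\|_p=\Big(\sum_{u\in V}\err(v,u)^p\Big)^{1/p},
\end{equation}
$1\le p<\infty$, and $\Psi$ is a monotone norm on $\R^V$.\footnote{We assume that $\Psi$ is presented so that the convex program of Section~\ref{sec:hcc} can be solved within a factor $2$ in polynomial time. This is the case for weighted $\ell_q$-norms and top-$k$ norms.}

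\begin{theorem}\label{th:hcc}
For every $p\ge1$ and every monotone norm $\Psi$, Hierarchical CC with objective~\eqref{eq:obj} has a deterministic polynomial-time $O(p)$-approximation. The hidden constant is absolute.
\end{theorem}

In particular, each point may declare its own error budget. If some hierarchy meets all the budgets, we find one that meets them all within a factor $O(p)$. An approximation scheme is ruled out unless $\mathbf P=\mathbf{NP}$, since $L=p=1$ and $\Psi=\ell_\infty$ is the problem of~\cite{CGL}.

\subsection{Tree Fitting with Local Objectives}

In tree fitting, or numerical taxonomy, we are given symmetric dissimilarities $D(u,v)$ and look for a tree whose distances resemble them. A \emph{tree metric} is obtained by mapping $V$ to nodes of a tree with nonnegative edge lengths. An \emph{ultrametric}, the distance defined by a dendrogram, satisfies $U(u,v)\le\max\{U(u,w),U(w,v)\}$. Now $\err(u,v)$ denotes the absolute difference between $D(u,v)$ and the fitted distance.

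Cavalli-Sforza and Edwards~\cite{CSE} posed the least-squares problem in 1967. Approximation algorithms have dealt with one $\ell_p$-norm taken over all pairs. For $p=\infty$, ultrametrics can be fitted exactly~\cite{FKW} and tree metrics within a factor $3$~\cite{ABFPT}. For $p=1$ both have constant ratios~\cite{CDKPT,AKLL}. For $1<p<\infty$, the best published ratio that we know of is $O((\log n\log\log n)^{1/p})$~\cite{AC}. We know of no published constant-factor guarantee for the $\ell_p$ error of the worst-fitted point when $p$ is finite.

\begin{theorem}\label{th:fit}
For every $p\ge1$, objective~\eqref{eq:obj} has a deterministic polynomial-time $O(p)$-approximation
\begin{itemize}
\item[a)] over ultrametrics, for every monotone norm $\Psi$;
\item[b)] over tree metrics, for every monotone symmetric norm $\Psi$.
\end{itemize}
\end{theorem}

With $p=2$ and $\Psi=\ell_\infty$, this is least-squares fitting for the worst-off point. With $p=2$ and $\Psi=\ell_1$, it is the $\ell_{2,1}$ objective, which limits the influence of a few corrupted points. The classical objective is the special case $\Psi=\ell_p$.

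\paragraph{Approach:} We use the LP of~\cite{AC}. As in~\cite{CDKPT,AKLL}, we merge clusters from the bottom up around tight sets of the LP metric, and keep most of each cluster inside a small core. The difficulty specific to local guarantees is that a point must follow its cluster forever. A long sequence of merges, each of them good for the majority, can carry the point far from where the LP wants it. No algorithm avoids this level by level: such a guarantee must lose $\Omega(\log n)$ (Proposition~\ref{prop:limits}).

Our algorithm therefore looks ahead. A point may lead a merge only if the LP is decisive about it on \emph{every} interval of levels that starts at the current one. This is a stopping rule of the kind used for one-sided maximal inequalities. The main step (Lemma~\ref{lem:drift}) shows that a point carried away by such leaders has paid for it in the LP at other levels.

We have not optimized the constants, and they are large. Our results concern the fitting objective. They do not narrow the gaps for flat local CC or for the size-based dissimilarity objective studied in~\cite{CGL}.

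\section{Approximation for Local Hierarchical Correlation Clustering}\label{sec:hcc}

A \emph{fractional hierarchy} is a sequence of pseudometrics $1\ge x_1\ge\dots\ge x_L\ge0$ on $V$. These are the feasible solutions of the LP of~\cite{AC}. At level $t$, a positive pair pays $x_t(u,v)$ and a negative pair pays $1-x_t(u,v)$. Let $\sigma(u,v)$ be the sum of these payments, weighted by $\delta_t$, and let $\sigma(v,v)=0$. A hierarchy is a $0$-$1$ fractional hierarchy, and for it $\sigma=\err$. In this section we prove the following rounding theorem.

\begin{theorem}\label{th:round}
Given a fractional hierarchy and $p\ge1$, a deterministic polynomial-time algorithm finds a hierarchy with
\[
\|\err(v,\cdot)\|_p\le O(p)\cdot\|\sigma(v,\cdot)\|_p\qquad\text{for every }v\in V.
\]
\end{theorem}

\paragraph{Measuring Sets of Levels:} For $E\subseteq[L]$ write $\delta(E)=\sum_{t\in E}\delta_t$. For $h:[L]\to\R_{\ge0}$ define
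\[
\|h\|_E=\Big(\int_0^\infty\delta\big(\{t\in E:h(t)>y\}\big)^p\,dy\Big)^{1/p}.
\]
For $p=1$ this is $\sum_{t\in E}\delta_th(t)$. We use four properties.
\begin{itemize}
\item[(N1)] $\|h\|_E$ is monotone in $h$ and $E$, and $\|ch\|_E=c^{1/p}\|h\|_E\le c\|h\|_E$ for $c\ge1$.
\item[(N2)] $\|\max(h,h')\|_E\le\|h\|_E+\|h'\|_E$ and $\|h\|_{E\cup E'}\le\|h\|_E+\|h\|_{E'}$, by Minkowski's inequality.
\item[(N3)] For disjoint sets $E_i$ we have $\sum_i\|h\|_{E_i}^p\le\|h\|_{\bigcup_iE_i}^p$.
\item[(N4)] If $S_1\subseteq\dots\subseteq S_L\subseteq V$ and $h(t)=|S_t|$, then the vector $\big(\delta(\{t\in E:u\in S_t\})\big)_{u\in V}$ has $\ell_p$-norm $\|h\|_E$. Indeed, list the points in order of entry; the $j$-th lies in $S_t$ exactly when $h(t)\ge j$.
\end{itemize}

\paragraph{Sharp and Steady Points:} For a point $v$ and a level $t$, let
\[
\Core_t(v)=\{u:x_t(u,v)\le\tfrac1{12}\},\qquad \Reach_t(v)=\{u:x_t(u,v)<\tfrac{11}{12}\},
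\]
and $\Fr_t(v)=\Reach_t(v)\setminus\Core_t(v)$. Put $k_v(t)=|\Core_t(v)|$ and $m_v(t)=|\Reach_t(v)|$. Cores and reaches grow with $t$, and $1\le k_v\le m_v$. Fix the constants
\[
K=4320,\qquad \eps=\frac1{3(K+2)}.
\]

\begin{definition}
A point $v$ is \emph{sharp} at level $t$ if $|\Fr_t(v)|\le m_v(t)/3$, or equivalently $m_v(t)\le\frac32k_v(t)$. Otherwise it is \emph{blurred}. Let $B(v)$ be the set of levels where $v$ is blurred. The point $v$ is \emph{steady} at level $t$ if
\begin{equation}\label{eq:steady}
\|m_v\|_{B(v)\cap[t,t']}\le\eps\,\|k_v\|_{[t,t']}\qquad\text{for all }t'\in[t,L].
\end{equation}
\end{definition}

Taking $t'=t$ shows that a steady point is sharp.

\begin{lemma}\label{lem:two}
Suppose that $x_t(a,b)<\frac56$.
\begin{itemize}
\item[a)] We have $k_a(t)\le m_b(t)$. If $a$ is sharp at $t$, then $m_a(t)\le\frac32m_b(t)$.
\item[b)] If $x_t(a,b)>\frac16$, then $\Core_t(a)\subseteq\Fr_t(b)$, and at least one of $a,b$ is blurred at $t$.
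\end{itemize}
\end{lemma}
\begin{proof}
The triangle inequality gives $\Core_t(a)\subseteq\Reach_t(b)$, which implies a). It also gives the inclusion in b), and the same inclusion with $a,b$ exchanged. If both points were sharp in b), we would get $k_a(t)\le k_b(t)/2\le k_a(t)/4$, which is impossible.
\end{proof}

Hence two points that are sharp at level $t$ have distance at most $\frac16$ or at least $\frac56$. It follows that ``distance at most $\frac16$'' is an equivalence relation on them.

\paragraph{The Algorithm:} Every cluster has a \emph{center}, a point of $V$ that need not belong to it. The partition $P_0$ consists of singletons, each its own center. For $t=1,\dots,L$:
\begin{enumerate}
\item From each equivalence class of sharp points that contains a steady point, choose one steady point. These are the \emph{pivots} of level $t$.
\item Each pivot $z$ collects all clusters of $P_{t-1}$ whose center is within $x_t$-distance $\frac13$ of $z$. Their union becomes a cluster of $P_t$ with center $z$.
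\item Every other cluster passes to $P_t$ unchanged, with the same center.
\end{enumerate}
Distinct pivots have distance at least $\frac56$, so no cluster is collected twice. The algorithm runs in polynomial time.\footnote{We may assume $p\le\lceil\log_2n\rceil$, since larger exponents change each row norm by a factor of at most $2$. For integer $p$, condition~\eqref{eq:steady} is tested exactly. For other $p$, use a numerical test that accepts when~\eqref{eq:steady} holds with $\eps/2$ and rejects when it fails with $\eps$. This only doubles the constant in Lemma~\ref{lem:unsteady}.} Let $P_t(u)$ be the cluster of $u$ at level $t$, and let $c_t(u)$ be its center. Since distances do not increase with the level,
\begin{equation}\label{eq:step}
x_t\big(c_{s-1}(u),c_s(u)\big)\le\tfrac13\qquad\text{for }1\le s\le t.
\end{equation}

Call $u$ a \emph{gross mistake} for $v$ at level $t$ if $u\in\Core_t(v)\setminus P_t(v)$ or $u\in P_t(v)\setminus\Reach_t(v)$. Let $\gamma(v,u)$ be the total weight of such levels, and let $\lambda(v,u)=\delta(\{t:u\in\Fr_t(v)\})$.

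\begin{lemma}\label{lem:main}
For every $v\in V$, we have $\|\gamma(v,\cdot)\|_p\le2\cdot10^7\,p\,\|\lambda(v,\cdot)\|_p$.
\end{lemma}

\noindent Theorem~\ref{th:round} will follow quickly from Lemma~\ref{lem:main}. We build up to the lemma in several steps, starting with the clusters that pivots create. Let $A_t(v)$ be the union of all clusters $S$ of $P_0,\dots,P_{t-1}$ with $|S\cap\Fr_t(v)|\ge|S|/2$.

\begin{lemma}\label{lem:pivot}
The following hold at every level $t$.
\begin{itemize}
\item[a)] Let $Q$ be the union of the clusters collected by a pivot $z$, and let $x_t(v,z)\le\frac16$. Then $\Core_t(v)\setminus Q$ and $Q\setminus\Reach_t(v)$ are contained in $A_t(v)$. Moreover, $|Q|\ge m_z(t)/3$.
\item[b)] A cluster of $P_t$ with center $c$ has at least half of its points in $\Core_t(c)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $t$. For a point $u$, put $y_s=x_t(v,c_s(u))$ for $0\le s\le t-1$. By~\eqref{eq:step}, consecutive terms differ by at most $\frac13$.
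\begin{itemize}
\item If $u\in\Core_t(v)\setminus Q$, then $y_0\le\frac1{12}$ and $y_{t-1}>\frac13-\frac16=\frac16$.
\item If $u\in Q\setminus\Reach_t(v)$, then $y_0\ge\frac{11}{12}$ and $y_{t-1}\le\frac13+\frac16=\frac12$.
\end{itemize}
In both cases some $y_s$ lies in $(\frac16,\frac56)$. At least half of $P_s(u)$ lies in $\Core_t(c_s(u))$; this is trivial for $s=0$, and otherwise follows from b) at level $s$. By Lemma~\ref{lem:two}b), this core is contained in $\Fr_t(v)$. Thus $u\in A_t(v)$.

Now take $v=z$, and write $C,R,F$ for its core, reach and fringe. The clusters form a laminar family, so $A_t(z)$ is a disjoint union of sets that each have at least half of their points in $F$. Hence $|A_t(z)\setminus F|\le|F|$. The sets $C\setminus Q$ and $Q\setminus R$ are disjoint subsets of $A_t(z)\setminus F$, so $|C\setminus Q|+|Q\setminus R|\le|F|$. Since $z$ is sharp,
\[
|Q|\ge|C|-|F|\ge|R|/3\qquad\text{and}\qquad|Q\cap C|-|Q\setminus C|\ge|C|-2|F|\ge0.
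\]
This proves a), and it proves b) for new clusters. Unchanged clusters satisfy b) because cores grow.
\end{proof}

The next lemma charges the sets $A_t(v)$ to the fringes. It is the well-known dual form of Doob's maximal inequality.

\begin{lemma}\label{lem:doob}
Let $\mathcal S$ be a laminar family of nonempty subsets of $V$, and let $\theta>0$. For each level $t$, let $F_t\subseteq V$, and let $A_t$ be a union of sets $S\in\mathcal S$ with $|S\cap F_t|\ge\theta|S|$. Put $a(u)=\delta(\{t:u\in A_t\})$ and $f(u)=\delta(\{t:u\in F_t\})$. Then $\|a\|_p\le(p/\theta)\|f\|_p$.
\end{lemma}
\begin{proof}
Let $p'$ be the exponent conjugate to $p$. For $\phi:V\to\R_{\ge0}$, let $M\phi(u)$ be the largest average of $\phi$ over a set of $\mathcal S$ containing $u$, or $0$ if there is none. The sets of a laminar family are blocks of a refining sequence of partitions, so Doob's inequality~\cite{Doob} gives $\|M\phi\|_{p'}\le p\|\phi\|_{p'}$. (For $p=1$ this is immediate.)

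Write $A_t$ as the disjoint union of its maximal sets $S$. Each satisfies $\sum_{u\in S}\phi(u)\le\theta^{-1}\sum_{u\in S\cap F_t}M\phi(u)$. Summing over $S$, and over $t$ with weights $\delta_t$, gives
\[
\langle a,\phi\rangle\le\theta^{-1}\langle f,M\phi\rangle\le(p/\theta)\|f\|_p\|\phi\|_{p'}.
\]
The lemma follows by duality.
\end{proof}

Twice we will prove a bound on each of many intervals of levels and then need it on their union. For $p=1$ one simply adds the bounds. For $p>1$ we use monotonicity.

\begin{lemma}\label{lem:glue}
Let $1\le h\le g$ be nondecreasing functions on $[L]$, let $E\subseteq[L]$, and let $\alpha,\beta\ge1$. Let $W$ be a union of disjoint intervals $I$, each of which satisfies
\[
g(\min I)\le\alpha\,h(\min I)\qquad\text{and}\qquad\|g\|_I\le\beta\,\|h\|_{E\cap I}.
\]
Then $\|g\|_W\le40\alpha\beta\,\|h\|_E$.
\end{lemma}
\begin{proof}
For $j\in\Z$, the set $H_j=\{t:2^{jp}\le g(t)<2^{(j+1)p}\}$ is an interval. For $Y\subseteq[L]$, let $N(Y)$ be the $\ell_p$-norm of the sequence $(2^j\delta(Y\cap H_j))_{j\in\Z}$. We claim that
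\begin{equation}\label{eq:dyadic}
2^{-1/p}N(Y)\le\|g\|_Y\le4N(Y).
\end{equation}
For $y\in[2^{(j-1)p},2^{jp})$ the set $\{g>y\}$ contains $H_j$, and this range of $y$ has length at least $2^{jp}/2$. This gives the first inequality. For $y\in[2^{jp},2^{(j+1)p})$ the set $\{g>y\}$ is contained in $\bigcup_{i\ge0}H_{j+i}$. Therefore
\[
\|g\|_Y\le2\,\Big\|\Big(\sum_{i\ge0}2^{-i}\cdot2^{j+i}\delta(Y\cap H_{j+i})\Big)_{j\in\Z}\Big\|_p\le4N(Y).
\]

Let $W_1$ be the union of those intervals $I$ that lie in a single $H_j$. For such an interval,
\[
2^j\delta(I)\le\|g\|_I\le\beta\|h\|_{E\cap I}\le\beta\,2^{j+1}\delta(E\cap I),
\]
and $g\le2^pg(\min I)\le2^p\alpha h$ on $I$. By~\eqref{eq:dyadic} and (N1),
\[
\|g\|_{W_1}\le4N(W_1)\le8\beta N(E\cap W_1)\le16\beta\|g\|_{E\cap W_1}\le32\alpha\beta\|h\|_E.
\]

Let $W_2$ be the union of the remaining intervals. Each $H_j$ meets at most two of them. Summing over these intervals, and using~\eqref{eq:dyadic} and (N3),
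\[
N(W_2)^p\le2^{p-1}\sum_IN(I)^p\le2^p\sum_I\|g\|_I^p\le(2\beta)^p\|h\|_E^p.
\]
So $\|g\|_{W_2}\le8\beta\|h\|_E$, and (N2) finishes the proof.
\end{proof}

Let $\Uns(v)$ be the set of levels at which $v$ is not steady.

\begin{lemma}\label{lem:unsteady}
For every $v$, we have $\|m_v\|_{\Uns(v)}\le(160/\eps)\,\|m_v\|_{B(v)}$.
\end{lemma}
\begin{proof}
Each $t\in\Uns(v)$ starts an interval $I$ on which~\eqref{eq:steady} fails. Since $m_v\le\frac32k_v$ outside $B(v)$,
\[
\|m_v\|_I\le\|m_v\|_{B(v)\cap I}+\tfrac32\|k_v\|_I\le(2/\eps)\,\|m_v\|_{B(v)\cap I}.
\]
Take a minimal subfamily of these intervals with the same union, and order it by left endpoints. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. Apply Lemma~\ref{lem:glue} to each group with $g=h=m_v$, $E=B(v)$, $\alpha=1$ and $\beta=2/\eps$, and add the two bounds.
\end{proof}

\paragraph{Following One Point:} From now on fix $v$, and write $c_t=c_t(v)$, so that $c_0=v$. Call level $t$ \emph{fresh} if the cluster of $v$ is collected by a pivot at level $t$. At a fresh level, $c_t$ is steady. At any other level, $c_t=c_{t-1}$.

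Let $\kappa(t)=k_{c_t}(t)$ and $\bar\kappa(t)=\max_{1\le s\le t}\kappa(s)$. Then
\begin{equation}\label{eq:kappa}
|P_t(v)|\le2\kappa(t)\qquad\text{and}\qquad\bar\kappa(t)\le6\kappa(t).
\end{equation}
The first inequality follows from Lemma~\ref{lem:pivot}b). For the second, let $s<t$. If $(s,t]$ has no fresh level, then $\kappa(s)\le\kappa(t)$. Otherwise let $s'$ be its first fresh level. By~\eqref{eq:step}, Lemma~\ref{lem:two}a) and Lemma~\ref{lem:pivot}a),
\[
\kappa(s)\le k_{c_s}(s')\le m_{c_{s'}}(s')\le3|P_{s'}(v)|\le3|P_t(v)|\le6\kappa(t).
\]

For any point $a$, define
\[
d_a(t)=x_t(a,c_t),\qquad\Far(a)=\{t:d_a(t)>\tfrac16\},\qquad g_a=\max(m_a,\bar\kappa),
\]
and set $d_v(0)=0$. Thus $\Far(v)$ consists of the levels at which the center of the cluster of $v$ has drifted away from $v$. We need to charge these levels to the blurred levels of $v$ itself. We prove this for all past centers at once, since the bound for each relies on the bounds for later ones.

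\begin{lemma}\label{lem:drift}
Let $s$ be $0$ or a fresh level, and let $a=c_s$. For every interval $J=(s,t']$,
\[
\|g_a\|_{\Far(a)\cap J}\le K\,\|m_a\|_{B(a)\cap J}.
\]
\end{lemma}
\begin{proof}
We use downward induction on $s$. Note that $d_a(s)=0$, and that $d_a$ can increase only at a fresh level.

Call $t\in\Far(a)\cap J$ a \emph{start} if $t$ is fresh and $d_a(t-1)\le\frac13$. The first level of each maximal run of consecutive levels of $\Far(a)\cap J$ is a start, because there $d_a(t-1)\le\frac16<d_a(t)$. So we can partition $\Far(a)\cap J$ into intervals, each of which begins with a start and contains no other start. (If there is no fresh level after $s$, the set is empty and we are done.)

Fix one such interval $I=[s_1,t_1]$, and let $b=c_{s_1}$. By~\eqref{eq:step},
\[
x_t(a,b)\le d_a(s_1-1)+\tfrac13\le\tfrac23\qquad\text{for all }t\in I,
\]
so Lemma~\ref{lem:two} applies to $a,b$ throughout $I$. Let $s_2$ be the last fresh level of $I$, and put $c=c_{s_2}$ and $I'=[s_2,t_1]$. Every $t\in I$ with $d_a(t)\le\frac13$ belongs to $I'$, since otherwise the first fresh level after $t$ would be a second start in $I$.

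Let $G=\max(m_a,m_b,\kappa)$. We claim that at every level of $I$,
\begin{equation}\label{eq:four}
G\le\tfrac32\max\big\{m_a\mathbf 1_{B(a)},\ \ m_b\mathbf 1_{B(b)},\ \ g_b\mathbf 1_{\Far(b)},\ \ m_c\mathbf 1_{B(c)\cap I'}\big\}.
\end{equation}
For $t\in I$ there are three cases, and each uses Lemma~\ref{lem:two}.
\begin{itemize}
\item $t\in\Far(b)$: Both $m_b$ and $\kappa$ are at most $g_b$. Either $a$ is blurred, or $m_a\le\frac32m_b$.
\item $t\notin\Far(b)$ and at least one of $a,b$ is blurred: Since $x_t(b,c_t)\le\frac16$, we have $\kappa\le m_b$. The reach of a blurred point among $a,b$ appears on the right of~\eqref{eq:four}. If the other point is sharp, its reach is at most $\frac32$ times as large.
\item $t\notin\Far(b)$ and both $a,b$ are sharp: Then $x_t(a,b)\le\frac16$, so $\frac16<d_a(t)\le\frac13$. Hence $t\in I'$ and $c_t=c$. As $a$ is sharp, $c$ is blurred. Finally, $m_a,m_b\le\frac32m_c$ and $\kappa\le m_c$.
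\end{itemize}

Let $X=\|G\|_I$. The last three terms of~\eqref{eq:four} are small compared with $X$. Indeed, $b$ is steady at $s_1$, $c$ is steady at $s_2$, and $k_c=\kappa$ on $I'$, so
\[
\|m_b\|_{B(b)\cap I}\le\eps\|k_b\|_I\le\eps X\qquad\text{and}\qquad\|m_c\|_{B(c)\cap I'}\le\eps\|k_c\|_{I'}\le\eps X.
\]
Since $s_1>s$ and $s_1\notin\Far(b)$, the induction hypothesis gives
\[
\|g_b\|_{\Far(b)\cap I}\le K\|m_b\|_{B(b)\cap I}\le K\eps X.
\]
Taking norms in~\eqref{eq:four} and using the value of $\eps$, we obtain
\[
X\le\tfrac32\|m_a\|_{B(a)\cap I}+\tfrac32(K+2)\eps X=\tfrac32\|m_a\|_{B(a)\cap I}+\tfrac12X.
\]
Thus $X\le3\|m_a\|_{B(a)\cap I}$, a bound in which $K$ no longer appears.

By~\eqref{eq:kappa}, $g_a\le6G$, so $\|g_a\|_I\le18\|m_a\|_{B(a)\cap I}$. Also $\bar\kappa(s_1)\le6k_b(s_1)\le6m_a(s_1)$, so $g_a(s_1)\le6m_a(s_1)$. Apply Lemma~\ref{lem:glue} to all the intervals $I$, with $g=g_a$, $h=m_a$, $E=B(a)\cap J$, $\alpha=6$ and $\beta=18$. The resulting constant is $40\cdot6\cdot18=K$.
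\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We split the levels into two sets and bound their contributions to $\gamma(v,\cdot)$ separately.

\textbf{Levels outside $\Far(v)\cup\Uns(v)$:} Here $v$ is steady, so its class has a pivot $z$ with $x_t(v,z)\le\frac16$. Since $t\notin\Far(v)$, we get $x_t(c_t,z)\le\frac13$. The level must be fresh, for otherwise $c_{t-1}=c_t$ and $z$ would have collected the cluster of $v$. So $c_t$ is a pivot within distance $\frac13$ of $z$, which means that $c_t=z$. By Lemma~\ref{lem:pivot}a), all gross mistakes for $v$ lie in $A_t(v)$. Lemma~\ref{lem:doob}, applied to the family of clusters with $\theta=\frac12$, bounds the $\ell_p$-norm of this contribution by $2p\|\lambda(v,\cdot)\|_p$.

\textbf{Levels in $\Far(v)\cup\Uns(v)$:} All gross mistakes lie in $\Reach_t(v)\cup P_t(v)$. These sets grow with $t$ and have size at most $m_v+2\kappa$. This is at most $3g_v$ at every level, and by Lemma~\ref{lem:two}a) it is at most $3m_v$ outside $\Far(v)$. By (N4), Lemma~\ref{lem:drift} with $s=0$, and Lemma~\ref{lem:unsteady}, the $\ell_p$-norm of this contribution is at most
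\[
3\|g_v\|_{\Far(v)}+3\|m_v\|_{\Uns(v)}\le3(K+160/\eps)\,\|m_v\|_{B(v)}.
\]
Finally, apply Lemma~\ref{lem:doob} to the chain of sets $\Reach_t(v)$ with $\theta=\frac13$, taking $A_t=\Reach_t(v)$ for $t\in B(v)$ and $A_t=\emptyset$ otherwise. With (N4), this gives $\|m_v\|_{B(v)}\le3p\|\lambda(v,\cdot)\|_p$.

The total constant is $2+9(K+160/\eps)<2\cdot10^7$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:round} and~\ref{th:hcc}]
A disagreement that is not a gross mistake is a separated positive pair with $x_t>\frac1{12}$, or a joined negative pair with $x_t<\frac{11}{12}$. In both cases the pair pays more than $\frac1{12}$ at that level. So does every pair in a fringe. Hence $\err\le\gamma+12\sigma$ and $\lambda\le12\sigma$, and Lemma~\ref{lem:main} gives Theorem~\ref{th:round}.

For Theorem~\ref{th:hcc}, minimize $\Psi\big((\|\sigma(v,\cdot)\|_p)_{v\in V}\big)$ over fractional hierarchies. This is a convex relaxation, because $\sigma$ is affine in $x$ and $\Psi$ is a monotone norm. Round the solution by Theorem~\ref{th:round}, and use the monotonicity of $\Psi$.
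\end{proof}

\paragraph{Limits of the Rounding Theorem:} Theorem~\ref{th:round} cannot be strengthened in two natural ways. Both statements are relative to the LP; they are not hardness results.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{itemize}
\item[a)] For each integer $p\ge2$, some instance has a fractional hierarchy with $\|\sigma(v,\cdot)\|_p\le4$ for all $v$, while every hierarchy has a point with $\|\err(v,\cdot)\|_p\ge p/2$.
\item[b)] For infinitely many $n$, there are an instance and a fractional hierarchy with the following property. In every hierarchy, the number of disagreements of some point at some level is $\Omega(\log n)$ times its fractional payment at that level.
\end{itemize}
\end{proposition}
\begin{proof}
a) Let $V=[n]$ with $n=2^p$, and take $p$ levels of unit weight. Put $x_t(i,j)=\min\{1,|i-j|/2^{t-1}\}$, and label $\{i,j\}$ positive when $|i-j|\le2^{t-1}$. Then $\sigma(i,j)\le2$, so each row has norm at most $2n^{1/p}=4$. Consecutive pairs are positive at all levels, and $\{1,n\}$ is negative at all levels. At level $\lceil p/2\rceil$, a hierarchy either separates a consecutive pair or joins $1$ and $n$. In the first case that pair is also separated at all lower levels. In the second, $1$ and $n$ are also joined at all higher levels. Either way, some pair has error at least $p/2$.

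b) Let $k\ge2$, and let $V$ consist of groups $W_0,\dots,W_k$ with $|W_i|=4^{k-i}$. There are $k$ levels. At level $k-i$, the distance between $W_j$ and $W_{j'}$ is $|j-j'|/k$ if $j=j'$ or $j,j'\ge i$, and it is $1$ otherwise. Label a pair positive when its distance is at most $\frac12$. For $i<k$, a point of $W_i$ pays at most $\sum_{j\ge1}\frac jk4^{-j}|W_i|=\frac4{9k}|W_i|$ at level $k-i$. Likewise, the single point of $W_k$ pays at most $\frac4{9k}|W_0|$ at level $k$.

Suppose that a hierarchy loses a factor of at most $k/4$ at each point and level. At level $k-i$, a point of $W_i$ has at most $|W_i|/9<|W_{i+1}|/2$ disagreements. So its cluster contains more than half of $W_i$ and more than half of $W_{i+1}$. Consecutive such clusters intersect, so at level $k$ one cluster contains more than half of every group. The point of $W_k$ then has more than $|W_0|/2$ disagreements at level $k$, a contradiction. Finally, $k=\Theta(\log n)$.
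\end{proof}

\section{Approximation for Local Tree Fitting}

We now prove Theorem~\ref{th:fit}. In this section, ultrametrics and their inputs may take arbitrary real values on pairs of distinct points; only the three-point inequality is required. The first part uses the threshold reduction of~\cite{AC,CDKPT}.

\begin{proof}[Proof of Theorem~\ref{th:fit}a)]
Let $d_1<\dots<d_{L+1}$ be the values of $D$ on pairs of distinct points. Round each entry of an ultrametric to the nearest $d_i$, breaking ties downwards. This is a nondecreasing map, so it preserves the three-point inequality, and it at most doubles each error. Hence we may restrict ourselves to these values.

Give level $t$ the weight $d_{t+1}-d_t$, and label $\{u,v\}$ positive there when $D(u,v)\le d_t$. Ultrametrics with values in $\{d_1,\dots,d_{L+1}\}$ correspond to hierarchies through
\[
U(u,v)=d_1+\delta(\{t:P_t\text{ separates }u\text{ and }v\}).
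\]
Under this correspondence, $|U(u,v)-D(u,v)|$ is the weight of the levels that disagree with the pair. Theorem~\ref{th:hcc} applies. The output uses only values of $D$, so it is positive whenever $D$ is.
\end{proof}

\paragraph{Estimating Distances to a Central Node:} Agarwala et al.~\cite{ABFPT} reduce tree metrics to ultrametrics by choosing a root $r\in V$ and subtracting $D(r,u)+D(r,v)$ from each entry. This is too lossy for local objectives, because an error in the single entry $D(r,v)$ is copied into the whole row of $v$. We instead root the unknown optimal tree at a central node, and estimate the distance to that node from an entire row of $D$.

For $f\in\R^V$ and $\theta\in(0,1]$, let $q_f(\theta)$ be the $\lceil\theta n\rceil$-th smallest entry of $f$. Define
\[
\lo(f)=6\int_{1/2}^{2/3}q_f(\theta)\,d\theta,\qquad\hi(f)=6\int_{5/6}^{1}q_f(\theta)\,d\theta.
\]
Sorting two vectors does not increase their $\ell_1$-distance. Therefore replacing $f$ by $f'$ changes each of these numbers by at most $\frac6n\|f-f'\|_1$.

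For a symmetric matrix $M$ with zero diagonal and points $r,w\in V$, put $f_v=M(v,\cdot)-M(r,\cdot)$ and
\[
a^M_v=\max\big\{\lo(f_v)-\lo(f_w),\ \hi(f_v)-\hi(f_w)\big\}.
\]

\begin{lemma}\label{lem:root}
Let $T$ be a tree metric and let $r\in V$. For more than $n/6$ choices of $w$, the tree has a node $z$ such that $a^T_v=T(v,z)-T(w,z)$ for all $v\in V$.
\end{lemma}
\begin{proof}
Root the tree at $r$. The nodes whose subtree contains more than $n/2$ points form a path $\Pi$ from the root. For $\theta>\frac12$, let $z_\theta\in\Pi$ be the lowest node whose subtree contains at least $\theta n$ points. This node moves towards the root as $\theta$ grows.

We have $f_v(u)=T(v,r)-2T(r,\lca(u,v))$. So the entries of $f_v$ are in nondecreasing order when the points $u$ are listed from the lowest $\lca(u,v)$ to the highest. For the $\lceil\theta n\rceil$-th point, this ancestor is the lowest ancestor of $v$ whose subtree contains at least $\theta n$ points, which is $\lca(v,z_\theta)$. Hence
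\[
q_{f_v}(\theta)=T(v,z_\theta)-T(r,z_\theta).
\]

Say that a point \emph{attaches} at its lowest ancestor on $\Pi$. At least $5n/6$ points attach at or below $z_{5/6}$, and fewer than $2n/3$ attach strictly below $z_{2/3}$. So more than $n/6$ points $w$ attach at a node $z$ between $z_{5/6}$ and $z_{2/3}$, inclusive. For such a point, $T(w,z_\theta)=T(w,z)+T(z,z_\theta)$, and thus
\[
q_{f_v}(\theta)-q_{f_w}(\theta)=T(v,z_\theta)-T(z,z_\theta)-T(w,z)\le T(v,z)-T(w,z).
\]
Equality holds when $z$ lies on the path from $v$ to $z_\theta$. If $v$ attaches at or above $z$, this is so for all $\theta\in(\frac12,\frac23]$. Otherwise it is so for all $\theta\in[\frac56,1]$. Therefore both terms in the definition of $a^T_v$ are at most $T(v,z)-T(w,z)$, and one of them equals it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fit}b)]
For each choice of $r,w\in V$, the algorithm does the following.
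\begin{enumerate}
\item Compute $\hat a=a^D$, and put $D'(u,v)=D(u,v)-\hat a_u-\hat a_v$ for $u\ne v$.
\item Fit an ultrametric $U$ to $D'$ by part a).
\item Put $U'(u,v)=\max\{U(u,v),-2\hat a_u,-2\hat a_v\}$ and $T'(u,v)=U'(u,v)+\hat a_u+\hat a_v$.
\end{enumerate}
It returns the best $T'$ found.

Each $T'$ is a tree metric. Indeed, $U'$ still satisfies the three-point inequality. In its dendrogram, place the common ancestor of $u$ and $v$ at height $U'(u,v)/2$, and place each leaf $v$ at height $-\hat a_v$. No leaf is above its parent, and the path lengths are given by $T'$.

Let $T$ be an optimal tree metric, and let $E(u,v)=|D(u,v)-T(u,v)|$. Put $e_v=\|E(v,\cdot)\|_p$ and $\bar e=\frac1n\sum_ve_v$, so that the optimum is $\Psi(e)$. Averaging over permutations gives $\Psi(\bar e\mathbf 1)\le\Psi(e)$, because $\Psi$ is symmetric. Choose $r$ with $e_r\le\bar e$. By Markov's inequality, some point $w$ given by Lemma~\ref{lem:root} has $e_w\le6\bar e$. We analyze this choice, and write $a=a^T$ and $\Delta_v=|\hat a_v-a_v|$.

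Let $\xi_v=\frac1n\|E(v,\cdot)\|_1$. H\"older's inequality gives $n^{1/p}\xi_v\le e_v$. Since $E$ is symmetric, the vector $\xi$ is the average of the rows of $E$, and so $\|\xi\|_p\le\bar e$. The stability of $\lo$ and $\hi$ gives $\Delta_v\le6(\xi_v+\xi_w+2\xi_r)$. Hence $n^{1/p}\Delta_v\le6e_v+48\bar e$ and $\|\Delta\|_p\le54\bar e$, and therefore
\begin{equation}\label{eq:delta}
\big\|(\Delta_u+\Delta_v)_{u\in V}\big\|_p\le6e_v+102\bar e\qquad\text{for every }v.
\end{equation}

For $u\ne v$ let $U^*(u,v)=T(u,v)-a_u-a_v$. With the tree rooted at $z$, Lemma~\ref{lem:root} gives
\[
U^*(u,v)=2T(w,z)-2T(z,\lca(u,v)),
\]
so $U^*$ is an ultrametric. We have $|U^*(u,v)-D'(u,v)|\le E(u,v)+\Delta_u+\Delta_v$. By~\eqref{eq:delta}, $U^*$ fits $D'$ with objective value at most $109\,\Psi(e)$. Consequently, $U$ fits $D'$ with value $O(p)\Psi(e)$.

It remains to bound the effect of step 3. Since $T(u,v)\ge|a_u-a_v|$, we have $U^*(u,v)=\max\{U^*(u,v),-2a_u,-2a_v\}$. Comparing this maximum with the one that defines $U'$ gives $|U'-U^*|\le|U-U^*|+2(\Delta_u+\Delta_v)$ on the pair $\{u,v\}$. Therefore
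\begin{align*}
|T'(u,v)-D(u,v)|&\le|U(u,v)-U^*(u,v)|+3(\Delta_u+\Delta_v)+E(u,v)\\
&\le|U(u,v)-D'(u,v)|+4(\Delta_u+\Delta_v)+2E(u,v).
\end{align*}
Take $\ell_p$-norms of the rows and apply $\Psi$. The first term contributes $O(p)\Psi(e)$, and by~\eqref{eq:delta} the others contribute $O(1)\Psi(e)$.
\end{proof}

\begin{thebibliography}{CDKPT21}

\bibitem[ABFPT99]{ABFPT}
R.~Agarwala, V.~Bafna, M.~Farach, M.~Paterson, and M.~Thorup.
On the approximability of numerical taxonomy (fitting distances by tree metrics).
\emph{SIAM J. Comput.}, 28(3):1073--1085, 1999.

\bibitem[AC11]{AC}
N.~Ailon and M.~Charikar.
Fitting tree metrics: Hierarchical clustering and phylogeny.
\emph{SIAM J. Comput.}, 40(5):1275--1291, 2011.

\bibitem[AKLL25]{AKLL}
H.-C. An, M.-J. Kao, C.~Lee, and M.-T. Lee.
Handling LP-rounding for hierarchical clustering and fitting distances by ultrametrics.
In \emph{FOCS}, 2025. arXiv:2504.06700.

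\bibitem[BBC04]{BBC}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
\emph{Machine Learning}, 56:89--113, 2004.

\bibitem[CDKPT21]{CDKPT}
V.~Cohen-Addad, D.~Das, E.~Kipouridis, N.~Parotsidis, and M.~Thorup.
Fitting distances by tree metrics minimizing the total error within a constant factor.
In \emph{FOCS}, 2021. arXiv:2110.02807.

\bibitem[CGL20]{CGL}
V.~Chatziafratis, N.~Gupta, and E.~Lee.
Inapproximability for local correlation clustering and dissimilarity hierarchical clustering.
arXiv:2010.01459, 2020.

\bibitem[CGS17]{CGS}
M.~Charikar, N.~Gupta, and R.~Schwartz.
Local guarantees in graph cuts and clustering.
In \emph{IPCO}, 2017.

\bibitem[CRS25]{CRS}
N.~Cao, S.~Roche, and H.-H. Su.
Min-max correlation clustering via neighborhood similarity.
arXiv:2502.12519, 2025.

\bibitem[CSE67]{CSE}
L.~L. Cavalli-Sforza and A.~W.~F. Edwards.
Phylogenetic analysis: Models and estimation procedures.
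\emph{Amer. J. Human Genetics}, 19:233--257, 1967.

\bibitem[Doo53]{Doob}
J.~L. Doob.
\emph{Stochastic Processes}. Wiley, 1953.

\bibitem[FKW95]{FKW}
M.~Farach, S.~Kannan, and T.~Warnow.
A robust model for finding optimal evolutionary trees.
\emph{Algorithmica}, 13:155--179, 1995.

\bibitem[HIA24]{HIA}
H.~Heidrich, J.~Irmai, and B.~Andres.
A 4-approximation algorithm for min max correlation clustering.
In \emph{AISTATS}, 2024.

\bibitem[KMZ19]{KMZ}
S.~Kalhan, K.~Makarychev, and T.~Zhou.
Correlation clustering with local objectives.
In \emph{NeurIPS}, 2019.

\bibitem[PM16]{PM}
G.~J. Puleo and O.~Milenkovic.
Correlation clustering and biclustering with locally bounded errors.
In \emph{ICML}, 2016.

\end{thebibliography}
\end{document}
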